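\documentclass[a4paper, conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Stable recovery of bilevel causal signals: a sharp
support threshold, and undecidability for long kernels
under oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilevel causal signal with local rate of innovation at most $R$
is determined by its samples $x*h(nT)$, $n\ge 1$, when the causal
kernel $h$ is positive on $(0,T)$ and $\sigma:=1/(RT)\ge 1$. We ask
how far this uniqueness theorem extends to stability under small
bounded noise, uniformly in the number of transitions. We consider
kernels that lie between two positive constants on $[0,MT)$ and
vanish elsewhere. All of them are stable if and only if $M$ is even
and $\sigma>M/2$, or $M$ is odd and $\sigma\ge (M+1)/2$. Otherwise
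some of them amplify noise exponentially in the number of
transitions, whatever the recovery method. For every fixed
$\sigma\ge 11$ and $M\ge 2\lfloor\sigma\rfloor+3$, we prove that no
algorithm decides whether a given kernel is stable, even for step
functions with rational data.
\end{abstract}

\section{Introduction}

Fix $T,R>0$ with $RT\le 1$, and call $\sigma:=1/(RT)$ the
{\em oversampling ratio}. Let ${\cal B}_R$ be the set of
{\em bilevel causal signals}
\begin{equation}\label{signal.def}
x=\sum_{i=1}^N\chi_{[t_{2i-1},t_{2i})},\qquad
t_1\ge 0,\quad t_{i+1}-t_i\ge 1/R,
\end{equation}
where $0\le N\le\infty$. Put $t_i=\infty$ for $i>2N$. For an integer
$M\ge 1$, let ${\cal H}_M$ be the set of measurable kernels $h$ that
vanish outside $[0,MT)$ and satisfy $\alpha\le h\le\beta$ almost
everywhere on $[0,MT)$, for some $0<\alpha\le\beta<\infty$ depending
on $h$. We compare $x,\tilde x\in{\cal B}_R$ through
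\begin{align*}
d(x,\tilde x)&:=\sup_{i\ge 1}|t_i-\tilde t_i|,\\
\epsilon(x,\tilde x)&:=\sup_{n\ge 1}|x*h(nT)-\tilde x*h(nT)|,
\end{align*}
with the convention $|\infty-\infty|=0$. The kernel $h$ is
{\em stable} if there are $C,\epsilon_0>0$ such that, for all
$x,\tilde x\in{\cal B}_R$,
\begin{equation}\label{stable.def}
\epsilon(x,\tilde x)\le\epsilon_0\ \Longrightarrow\
d(x,\tilde x)\le C\epsilon(x,\tilde x).
\end{equation}
In that case, any signal in ${\cal B}_R$ consistent with samples of
noise level $\delta\le\epsilon_0/2$ has all its transitions within
$2C\delta$ of the true ones. The kernel is {\em exponentially
unstable} if there are $c,C>0$ such that, for every $N\ge 1$, some
$x,\tilde x\in{\cal B}_R$ with $2N$ transitions each satisfy
\begin{equation}\label{unstable.def}
d(x,\tilde x)\ge c\quad\text{and}\quad
\epsilon(x,\tilde x)\le C2^{-N}.
\end{equation}
In that case, noise of level $C2^{-N}$ forces a worst-case error of
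at least $c/2$ on every recovery method.

Bilevel signals are among the signals with finite rate of innovation
studied by Vetterli, Marziliano and Blu \cite{vmb}, who recovered
them using box and hat kernels. Ramesh, Atallah and Sun \cite{ras}
proved that every causal kernel that is positive on $(0,T)$
determines the signals in ${\cal B}_R$. This covers all of
${\cal H}_M$. They also observed that position errors can accumulate
linearly when $h=\chi_{[0,2)}$ and $R=T=1$. They reported simulations
with ten transitions, and left the noise analysis open. For finite
segments of general signals with finite rate of innovation, Michaeli
and Eldar \cite{me} gave recovery algorithms that take stability of
the sampling map as a hypothesis.

In this note, we determine exactly when positivity of the kernel
guarantees stability, see Theorem \ref{threshold.tm}. The answer
depends on the parity of $M$. Our main result, Theorem
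\ref{undecidable.tm}, shows that for $\sigma\ge 11$ the stability of
an individual kernel becomes undecidable a few sampling periods
beyond this threshold. Thus the uniqueness theorem of \cite{ras}
cannot be completed by an effective necessary and sufficient
condition for stability. In the same range, the constant in
(\ref{stable.def}) has no computable bound, see Corollary
\ref{constant.cor}.

The reduction starts from Hooper's theorem on immortal Turing
machines \cite{hooper}. Encoding a tape by two real numbers on which
affine maps act is due to Moore \cite{moore} and to Koiran, Cosnard
and Garzon \cite{kcg}. Blondel, Bournez, Koiran and Tsitsiklis
\cite{bbkt} combined these ideas to prove that stability of saturated
linear systems is undecidable; see also \cite{cvs} on observability
of hybrid systems and \cite{bk} on Hawkes processes. The new step
here is to carry out the computation in the difference of two bilevel
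signals, with one positive linear time-invariant filter enforcing all
its rules. Noncomputability is known elsewhere in sampling theory,
for instance for the bandwidth of a signal specified by a program
\cite{bbm}. Our input is only a finite list of rational numbers.

\section{Stable recovery with short kernels}\label{short.section}

In this section, we find all $M$ and $\sigma$ for which every kernel
in ${\cal H}_M$ is stable.

\begin{theorem}\label{threshold.tm}
Let $\sigma\ge 1$ and $M\ge 1$. If
\begin{equation}\label{threshold.eq}
\begin{cases}
\sigma>M/2 & \text{for even } M,\\
\sigma\ge (M+1)/2 & \text{for odd } M,
\end{cases}
\end{equation}
then every $h\in{\cal H}_M$ is stable. If (\ref{threshold.eq}) fails,
then ${\cal H}_M$ contains an exponentially unstable step function.
\end{theorem}

\smallskip

In all proofs we rescale time so that $T=1$ and $1/R=\sigma$. Given
$x,\tilde x\in{\cal B}_R$, write $\epsilon=\epsilon(x,\tilde x)$ and
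$$a_i=\min(t_i,\tilde t_i),\quad d_i=|t_i-\tilde t_i|,\quad
k_i=\lfloor a_i\rfloor.$$
Let $I_i=[a_i,a_i+d_i)$, which is empty if $a_i=\infty$. Then
$a_{i+1}\ge a_i+\sigma$, and
$$f:=x-\tilde x=\sum_{i}f_i,\qquad f_i=\pm\chi_{I_i}.$$
We call $[k,k+1)$ the {\em cell} $k$, and $[n-M,n)$, $n\ge 1$, a
{\em window}. Since $|f*h(n)|\le\epsilon$, every window $W$ satisfies
\begin{equation}\label{window.eq}
\alpha|I_i\cap W|\le\epsilon+\beta\sum_{j\ne i}|I_j\cap W|,
\quad i\ge 1.
\end{equation}

The first lemma uses causality to reduce stability to an estimate
for nearby signals. Its proof begins with a quantitative form of the
recursion in \cite{ras}.

\begin{lemma}\label{local.lem}
Let $h\in{\cal H}_M$. Suppose there are $r\in(0,1)$, $K\ge 1$ and an
integer $L\ge 1$ such that, for all $x,\tilde x\in{\cal B}_R$ and
$i\ge 1$,
\begin{equation}\label{local.eq}
d_j\le r\ \text{for all}\ j\le i+L\ \Longrightarrow\
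d_i\le K\epsilon.
\end{equation}
Then $h$ is stable.
\end{lemma}

\begin{IEEEproof}
Set $C_1=(1+(M+1)\beta)/\alpha$ and $C_0=(2+\beta/\alpha)C_1$. We
claim that
\begin{equation}\label{step.eq}
\min(d_i,1)\le C_0D
\end{equation}
whenever $D:=\max(\epsilon,d_1,\ldots,d_{i-1})\le 1$. We may assume
$a_i<\infty$. Put $u=k_i+1-a_i$. The intervals $I_j$, $j<i$, have
total length at most $(M+1)D$ in any window. The window ending at
$k_i+1$ meets no $I_j$ with $j>i$, so (\ref{window.eq}) gives
$\min(d_i,u)\le C_1D$. This proves the claim if $d_i\le u$.

If $d_i>u$, then $u\le C_1D$. Of the later intervals, the window
ending at $k_i+2$ contains only a part of $I_{i+1}$ of length at most
$u$. Hence $\min(d_i-u,1)\le C_1D+\beta u/\alpha$, and
(\ref{step.eq}) follows.

Now let $\epsilon\le\epsilon_0:=r/(KC_0^{L+1})$, and suppose
$d_j\le K\epsilon$ for all $j<i$. Repeated use of (\ref{step.eq})
gives $d_{i+l}\le C_0^{l+1}K\epsilon\le r$ for $0\le l\le L$. Then
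$d_i\le K\epsilon$ by (\ref{local.eq}). Induction on $i$ proves
(\ref{stable.def}).
\end{IEEEproof}

\smallskip

The second lemma is the source of all our lower bounds.

\begin{lemma}\label{null.lem}
Let $h\in{\cal H}_M$, and let $I_j=[s_j,\tilde s_j)$,
$j\in\mathbb Z$, satisfy
$$s_{j+1}-s_j\ge\sigma,\quad \tilde s_{j+1}-\tilde s_j\ge\sigma,
\quad 0<|I_j|\le C2^{-|j|}.$$
If $f=\sum_{j}(-1)^j\chi_{I_j}$ has $f*h(n)=0$ for all
$n\in\mathbb Z$, then $h$ is exponentially unstable.
\end{lemma}

\begin{IEEEproof}
Let $x$ and $\tilde x$ have transitions $s_j+n_0$ and
$\tilde s_j+n_0$, $-N<j\le N$, where the integer $n_0$ makes them all
nonnegative. Then $d(x,\tilde x)\ge|I_0|$. Up to a sign and an
integer shift, the samples of $x-\tilde x$ are those of the discarded
part of $f$. Hence $\epsilon(x,\tilde x)\le 3\beta C2^{-N}$.
\end{IEEEproof}

\smallskip

Next we give the two unstable kernels.

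\begin{example}\label{even.ex}
Let $M=2p$ and $\sigma\le p$. Take $h=\sum_{m=0}^{p-1}g(\cdot-m)$,
where
$$g=\chi_{[0,1)}+\tfrac12\chi_{[p,p+1/2)}+2\chi_{[p+1/2,p+1)}.$$
Then $h\in{\cal H}_M$. Put $d_j=2^{-|j|-1}$, and let
$I_j=jp+[0,d_j)$ for $j<0$ and $I_j=jp+[1-d_j,1)$ for $j\ge 0$. Both
sequences of endpoints have gaps at least $p$. For $f$ as in Lemma
\ref{null.lem}, $f*g(n)$ vanishes unless $n=jp+1$ for some $j$. There
it equals $\pm(d_j-2d_{j-1})$ if $j\le 0$ and $\pm(d_j-d_{j-1}/2)$ if
$j>0$, which is again zero. So $h$ is exponentially unstable.
\end{example}

\smallskip

For odd $M$ one can do better by letting every $I_j$ contain a
sampling position.

\begin{example}\label{odd.ex}
Let $M=2p-1$ and $1\le\sigma<p$, so that $p\ge 2$. Choose $\eta>0$
with $6\eta\le\min(p-\sigma,1/4)$. Let $\phi(t)$ equal $2/5$ for
$|t|<5\eta$, $2$ for $5\eta\le|t|\le 1/2$, and $0$ elsewhere. Put
$\Phi(w)=\int_0^w\phi$. Take $h=\sum_{m=0}^{p-2}g(\cdot-m)$, where
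$$g=\chi_{[0,1/2)}+\phi(\cdot-1)+\phi(\cdot-p)+\chi_{[p+1/2,p+1)}.$$
Then $h\in{\cal H}_M$. Define $w_0=w_1=6\eta$ and
$w_{1+j}=w_{-j}=10\eta2^{-j}$ for $j\ge 1$. Since
$\Phi(6\eta)=4\eta$ and $\Phi(w)=2w/5$ on $[0,5\eta]$, we have
$$w_j=\Phi(w_{j-1})+\Phi(w_{j+1}),\quad j\in\mathbb Z.$$
Let $I_j=[jp-w_{j-1},jp+w_{j+1})$. Both sequences of endpoints have
gaps at least $p-6\eta\ge\sigma$. For $f$ as in Lemma \ref{null.lem},
\begin{align*}
f*g(jp)&=(-1)^j\big(w_{j-1}-\Phi(w_{j-2})-\Phi(w_j)\big),\\
f*g(jp+1)&=(-1)^j\big(\Phi(w_{j-1})+\Phi(w_{j+1})-w_j\big).
\end{align*}
Both are zero, and at the other integers $f*g$ vanishes for reasons
of support. So $h$ is exponentially unstable.
\end{example}

\smallskip

\begin{IEEEproof}[Proof of Theorem \ref{threshold.tm}]
Examples \ref{even.ex} and \ref{odd.ex} prove the second assertion.
For the first, we verify (\ref{local.eq}) in two cases.

{\bf Case 1}: $M=2p$ and $\gamma:=\sigma-p>0$.

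Take $r=\min(\gamma,1)/2$ and $L=\lceil1/\gamma\rceil+1$, and assume
$d_j\le r$ for $j\le i+L$. Let $i\le j<i+L$. If $a_j<\infty$, the
window $[k_j,k_j+M)$ contains $I_j$. It misses the earlier intervals
because $\sigma-1>r$, and it ends before $a_{j+2}$. Therefore
\begin{equation}\label{back.eq}
\alpha d_j\le\epsilon+\beta d_{j+1},\quad i\le j<i+L,
\end{equation}
which is trivial if $a_j=\infty$. By (\ref{back.eq}), it suffices to
find one $j\in[i,i+L]$ with $\alpha d_j\le\epsilon$.

If $a_{i+L}=\infty$, take $j=i+L$. Otherwise put $b_j=a_j-jp$, so
that $b_{j+1}-b_j\ge\gamma>r$. The intervals $[b_{j-1}+r,b_{j+1}]$,
$i<j<i+L$, cover $[b_i+r,b_{i+L}]$, whose length is at least $1$.
Hence one of them contains an integer. For that $j$, the interval
$[a_{j-1}+r,a_{j+1}-M]$ also contains an integer, and so
$k_{j+1}-M\ge a_{j-1}+r$. The window starting at
$\min(k_j,k_{j+1}-M)$ then contains $I_j$ and meets no other
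interval. Thus $\alpha d_j\le\epsilon$.

{\bf Case 2}: $M=2p-1$ and $\sigma\ge p$.

Take $r=1/2$ and $L=1$, and assume $d_j\le r$ for $j\le i+1$. Write
$d_j=u_j+v_j$, where $u_j$ and $v_j$ are the lengths of the parts of
$I_j$ in the cells $k_j$ and $k_j+1$. Both are zero if $a_j=\infty$.
Note that $k_{j+1}\ge k_j+p$.

We show by induction that $\alpha u_j\le\epsilon$ for $j\le i+1$. If
$j>1$, $v_{j-1}>0$ and $k_j=k_{j-1}+p$, then
$$u_j\le k_j+1-a_j\le k_{j-1}+1-a_{j-1}=u_{j-1}.$$
In all other cases with $a_j<\infty$, the earlier intervals end by
$k_j-p+1$. The window $[k_j-p+1,k_j+p)$ then contains the cell $k_j$
and meets no interval other than $I_j$, so
$\alpha u_j\le\epsilon$.

Finally, if $a_i<\infty$, the window $[k_i-p+2,k_i+p+1)$ contains the
cell $k_i+1$ and misses the earlier intervals. It meets the later
ones in length at most $u_{i+1}$. Hence
$\alpha v_i\le\epsilon+\beta\epsilon/\alpha$, and (\ref{local.eq})
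follows.
\end{IEEEproof}

\smallskip

Two remarks are in order. First, exponential growth is the worst
possible. By (\ref{step.eq}), for every $h\in{\cal H}_M$, signals
with at most $2N$ transitions satisfy
$d(x,\tilde x)\le C_0^{2N}\epsilon$ whenever the right side is less
than $1$. Second, the unstable example of \cite{ras} has $M=2$ and
$\sigma=1$, exactly on the boundary of (\ref{threshold.eq}). Any
oversampling at all makes its kernel stable, along with every other
kernel in ${\cal H}_2$.

\section{Undecidability of stable recovery with long kernels}

In this section, we show that stable kernels cannot be recognized by
an algorithm. We call $h$ a {\em rational step kernel} if
$t\mapsto h(Tt)$ is a step function with finitely many breakpoints,
all of whose breakpoints and values are rational.

A {\em Turing machine} has a finite set of states, a finite alphabet,
and at most one instruction for each state and scanned letter. An
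instruction overwrites that letter, changes the state and moves the
head one place left or right. The machine halts when no instruction
applies. It is {\em immortal} if it runs forever from some state on
some two-way infinite tape, with no restriction on the contents of
the tape. Otherwise it is {\em mortal}. Hooper \cite{hooper} proved
that no algorithm decides whether a given machine is immortal.

\begin{theorem}\label{undecidable.tm}
Fix $T$, $R$ and $M$ with $\sigma\ge 11$ and
$M\ge 2\lfloor\sigma\rfloor+3$. There is an algorithm that converts a
Turing machine into a rational step kernel $h\in{\cal H}_M$ which is
stable if the machine is mortal, and exponentially unstable if it is
immortal. Consequently, stability of rational step kernels in
${\cal H}_M$ is undecidable.
\end{theorem}

\smallskip

We first put the tape encoding of \cite{moore,kcg} in a convenient
form. An {\em affine graph} is a finite directed multigraph in which
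each edge $e$, with tail $e^-$ and head $e^+$, carries an affine map
$\psi_e:\mathbb R\to\mathbb R$ with rational coefficients. A
{\em run} is a sequence of edges $e_j$ and numbers
$\theta_j\in[0,1]$, indexed by an interval of integers, such that
\begin{equation}\label{run.eq}
e_{j+1}^-=e_j^+,\qquad \theta_{j+2}=\psi_{e_j}(\theta_j)
\end{equation}
whenever the indices involved belong to that interval.

\begin{lemma}\label{graph.lem}
From a Turing machine one can compute an affine graph with the
following properties.
\begin{itemize}
\item[(i)] A computation of $N$ steps yields a run of length $2N$.
\item[(ii)] If the machine is immortal, there is a run indexed by
$\mathbb Z$.
\item[(iii)] If there is a run indexed by $j\ge 0$, the machine is
immortal.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let the alphabet be $\{0,\ldots,A-1\}$. The contractions
$\pi_\xi(\theta)=(\theta+2\xi)/(2A)$, $0\le\xi<A$, map $[0,1]$ onto
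disjoint subintervals of $[0,1]$. Start with the states as vertices.
Consider an instruction that reads $\xi$ in state $s$, writes $\xi'$
and enters state $s'$. If it moves right, add a path from $s$ to $s'$
with two edges, carrying
$$\pi_\xi^{-1},\ \pi_{\xi'}.$$
If it moves left, add for each letter $\zeta$ a path from $s$ to $s'$
with six edges, carrying
$$\pi_\xi^{-1},\ \pi_\zeta^{-1},\ \pi_{\xi'},\ {\rm id},\
\pi_\zeta,\ {\rm id}.$$
Each path has its own new interior vertices.

Encode an infinite word $\xi_1\xi_2\ldots$ by
$\lim_n\pi_{\xi_1}\circ\cdots\circ\pi_{\xi_n}(0)$. When $e_j$ starts
a path, let $\theta_j$ encode the tape from the scanned letter
rightwards, and let $\theta_{j+1}$ encode the rest, read leftwards.
The map $\pi_\xi$ prefixes the letter $\xi$ and $\pi_\xi^{-1}$
removes it. So each step of the machine is performed by one of the
paths, with $\zeta$ the letter to the left of the head. This proves
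(i). An infinite computation gives a run indexed by $j\ge 0$. By
compactness its shifts have a pointwise convergent subsequence, which
proves (ii).

For (iii), assign a word $\omega(\theta)$ to every $\theta\in[0,1]$,
letter by letter. If $\theta\in\pi_\xi([0,1])$, it is $\xi$ followed
by $\omega(\pi_\xi^{-1}\theta)$. If there is no such $\xi$, it is
$000\ldots$. Then $\omega(\pi_\xi\theta)=\xi\,\omega(\theta)$ for all
$\theta\in[0,1]$. From its first visit to a state, an infinite run is
a concatenation of the above paths. Since all $\theta_j$ lie in
$[0,1]$, the states and the words
$\omega(\theta_j),\omega(\theta_{j+1})$ at the starts of these paths
are successive configurations of the machine.
\end{IEEEproof}

\smallskip

We shall store the $j$-th term of a run in the interval $I_j$. The
place of $I_j$ in its cell records $e_j$, and the ratio in which a
marked point divides $I_j$ records $\theta_j$. Neither depends on the
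length of $I_j$, so a computation can take place inside an
arbitrarily small perturbation.

\smallskip

\begin{IEEEproof}[Proof of Theorem \ref{undecidable.tm}]
Put $p=\lfloor\sigma\rfloor+1\ge 12$. The map
\begin{equation}\label{pad.eq}
h\longmapsto h+\tfrac12h(\cdot-1)
\end{equation}
sends ${\cal H}_M$ into ${\cal H}_{M+1}$, and changes each
$\epsilon(x,\tilde x)$ by a factor between $1/2$ and $3/2$. It
therefore preserves both stability and exponential instability, and
we may assume $M=2p+1$.

{\bf Step 1}: Construction of the kernel.

Take the graph of Lemma \ref{graph.lem}. Replace each vertex by two
copies, with {\em gains} $2$ and $1/2$, and each edge by the four
corresponding edges with the same affine map. Runs of the new graph
project to runs of the old one. Runs of the old one lift with any
prescribed sequence of gains. Name the vertices of the new graph by
distinct integers $v\ge 2$, and write $\rho_v$ for the gain of $v$.

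Fix a rational number $0<\delta\le p-\sigma$, independent of the
machine. Number the edges $e=1,\ldots,J$, and put
$$r=\frac{\delta}{4J+4},\quad c_e=4er,\quad U_e=[c_e-r,c_e+r).$$
The sets $U_e$ lie in $(0,\delta)\subset(0,1)$, at distance at least
$2r$ from each other and from $0$ and $1$. Let
$G=[0,1)\setminus\bigcup_eU_e$, and let $\lambda$ be the indicator
function of $\bigcup_e[c_e-r,c_e)$. Define step functions
$\rho,V^-,V^+,P,Q$ on $[0,1)$ by
\begin{gather*}
\rho=\rho_{e^+},\qquad V^-=e^-,\qquad V^+=e^+,\\
P=\lambda/\rho_{e^-},\qquad Q=\rho_{e^+}\,\psi_e(\lambda)
\end{gather*}
on $U_e$, and by $\rho=V^\pm=1$, $P=Q=0$ on $G$. Choose an integer
$B>2\max|Q|$.

We specify $h$ through its profiles $h_m(u)=h(m+1-u)$, $0\le u<1$,
$0\le m\le 2p$. For $1\le m\le p-1$ let
\begin{equation}\label{plain.eq}
h_m=1,\qquad h_{p+m}=\rho,
\end{equation}
with the four exceptions
\begin{equation}\label{marks.eq}
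h_{p+6}=h_{p+7}=\rho+\chi_G,\quad h_9=V^-,\quad h_{p+9}=\rho V^+.
\end{equation}
The remaining three profiles are
\begin{equation}\label{tape.eq}
h_0=B+P,\quad h_p=B(1+\rho),\quad h_{2p}=B\rho-Q.
\end{equation}
All profiles are positive, so $h$ is a rational step kernel in
${\cal H}_{2p+1}$. Its samples are
\begin{equation}\label{lag.eq}
f*h(k+1)=\sum_{m=0}^{2p}\int_0^1h_m(u)f(k-m+u)\,du.
\end{equation}
We say that this sample sees the cell $k-m$ at {\em lag} $m$.

{\bf Step 2}: An immortal machine gives exponential instability.

Let $d_j=r2^{-|j|}$ and $z_j=(-1)^jd_j$. By Lemma \ref{graph.lem}(ii)
there is a run indexed by $\mathbb Z$, and we lift it so that
$\rho_{e_j^+}=d_{j+1}/d_j$. Thus
\begin{equation}\label{gain.eq}
z_{j+1}+\rho_{e_j^+}z_j=0.
\end{equation}
Define
\begin{equation}\label{intervals.eq}
I_j=jp+c_{e_j}+[-\theta_jd_j,(1-\theta_j)d_j)\subset jp+U_{e_j}.
\end{equation}
Both sequences of endpoints have gaps at least $p-\delta\ge\sigma$,
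and the mean of $\lambda$ over $I_j-jp$ is $\theta_j$. Let
$f=\sum_j(-1)^j\chi_{I_j}$.

For $1\le m\le p-1$, the sample $f*h((j+1)p+m+1)$ sees only $I_{j+1}$
and $I_j$, at lags $m$ and $p+m$. For $m\ne 9$ it equals the left
side of (\ref{gain.eq}). For $m=9$ it equals that quantity multiplied
by $e_j^+=e_{j+1}^-$. So it vanishes.

The sample $f*h((j+2)p+1)$ sees $I_{j+2},I_{j+1},I_j$ at lags
$0,p,2p$. By (\ref{tape.eq}) it equals
\begin{multline}\label{triple.eq}
B\big(z_{j+2}+\rho_{e_{j+1}^+}z_{j+1}\big)
+B\big(z_{j+1}+\rho_{e_j^+}z_j\big)\\
+\frac{z_{j+2}}{\rho_{e_{j+2}^-}}\,\theta_{j+2}
-\rho_{e_j^+}z_j\,\psi_{e_j}(\theta_j).
\end{multline}
By (\ref{gain.eq}) and $e_{j+2}^-=e_{j+1}^+$, this reduces to
\begin{equation}\label{reduced.eq}
z_{j+1}\big(\psi_{e_j}(\theta_j)-\theta_{j+2}\big),
\end{equation}
which is zero by (\ref{run.eq}). Hence all samples of $f$ vanish, and
Lemma \ref{null.lem} applies.

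{\bf Step 3}: Relations for an arbitrary pair of signals.

Let $x,\tilde x\in{\cal B}_R$, with the notation of Section
\ref{short.section}. For a function $\varphi$ on $[0,1)$ put
$$\langle\varphi\rangle_j=\int\varphi(t-\lfloor t\rfloor)f_j(t)\,dt.$$
In particular $\langle1\rangle_j=\pm d_j$. Consider an index $j$ such
that
\begin{equation}\label{large.eq}
d_j>2\epsilon\quad\text{and}\quad d_l\le r\ \text{for all}\ l\le j+1.
\end{equation}
Each $I_l$ with $l\le j+1$ lies in the cells $k_l$ and $k_l+1$.
Moreover $k_{l+1}\ge k_l+p-1$ for all $l$. Put
$$q_j=k_{j+1}-k_j-p\ge-1,\qquad y_{j,m}=f*h(k_j+p+m+1).$$
Let $3\le m\le 9$. In the sample $y_{j,m}$, the intervals before
$I_j$ have lags at least $2p+m-2>2p$. Those after $I_{j+1}$ have lags
at most $m-p+2<0$. So this sample can see only
\begin{itemize}
\item $I_j$, at lags $p+m$ and $p+m-1$;
\item $I_{j+1}$, at lags $m-q_j$ and $m-q_j-1$.
\end{itemize}

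If $4\le q_j\le\infty$, then
$|y_{j,3}|=|\langle\rho\rangle_j|\ge d_j/2>\epsilon$, which is
impossible. Hence $-1\le q_j\le 3$. The samples $y_{j,5}$ and
$y_{j,7}$ therefore see $I_{j+1}$ only at lags between $1$ and $8$.
By (\ref{plain.eq}) and (\ref{marks.eq}),
\begin{equation}\label{y57.eq}
y_{j,5}=\langle\rho\rangle_j+\langle1\rangle_{j+1},\qquad
y_{j,7}=y_{j,5}+\langle\chi_G\rangle_j.
\end{equation}
It follows that
\begin{equation}\label{size.eq}
\tfrac12d_j-\epsilon\le d_{j+1}\le 2d_j+\epsilon,\qquad
|\langle\chi_G\rangle_j|\le 2\epsilon.
\end{equation}
As $d_j>2\epsilon$, the interval $I_j$ meets an integer translate of
some $U_e$. As $d_j\le r$, this edge $e=:e_j$ is unique, and $I_j$
lies in the single cell $k_j$.

{\bf Step 4}: If $h$ is not stable, the machine is immortal.

By Lemma \ref{local.lem} with $K=L$, for every $L\ge 1$ there are a
pair of signals and an index $i$ such that $d_i>L\epsilon$ and
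$d_j\le r$ for all $j\le i+L$. Renumber the intervals so that $i=0$,
and let $L\to\infty$. Then $\epsilon/d_0\to 0$. By induction on
$j\ge 0$, using (\ref{size.eq}), condition (\ref{large.eq}) holds and
$3^{-j}\le d_j/d_0\le 3^j$ for all sufficiently large $L$, depending
on $j$.

Pass to a diagonal subsequence along which, for each $j\ge 0$, the
edge $e_j$ and the integer $q_j$ are eventually constant, and
$$\frac{\langle1\rangle_j}{d_0}\to z_j\ne 0,\qquad
\frac{\langle\lambda\rangle_j}{\langle1\rangle_j}\to\theta_j\in[0,1].$$
By (\ref{size.eq}), the part of $I_j$ outside $k_j+U_{e_j}$ has
length $o(d_0)$. So if a bounded function $\varphi$ equals
$\kappa_0+\kappa_1\lambda$ on $U_{e_j}$, then
\begin{equation}\label{limit.eq}
\langle\varphi\rangle_j/d_0\to z_j(\kappa_0+\kappa_1\theta_j).
\end{equation}
Every sample of $f$, divided by $d_0$, tends to zero. We apply this
to three samples.

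First, $y_{j,5}$ and (\ref{y57.eq}) show that the limits $z_j$
satisfy (\ref{gain.eq}).

Second, $y_{j,9}$ sees $I_j$ at lag $p+9$ and $I_{j+1}$ at lag
$9-q_j\in[6,10]$, since each of them lies in a single cell. In the
limit,
$$e_j^+\rho_{e_j^+}z_j+\nu z_{j+1}=0,\qquad
\nu=\begin{cases}e_{j+1}^-&\text{if } q_j=0,\\
1&\text{if } q_j\ne 0.\end{cases}$$
By (\ref{gain.eq}), $\nu=e_j^+\ge 2$. Hence $q_j=0$ and
$e_{j+1}^-=e_j^+$ for every $j\ge 0$.

Third, we now know that $k_{j+2}=k_{j+1}+p=k_j+2p$ for large $L$. The
sample $f*h(k_{j+2}+1)$ thus sees exactly $I_{j+2},I_{j+1},I_j$, at
lags $0,p,2p$. By (\ref{limit.eq}), its quotient by $d_0$ tends to
(\ref{triple.eq}), which again reduces to (\ref{reduced.eq}). Since
$z_{j+1}\ne 0$, we obtain $\theta_{j+2}=\psi_{e_j}(\theta_j)$.

Therefore $(e_j,\theta_j)_{j\ge 0}$ is a run, and the machine is
immortal by Lemma \ref{graph.lem}(iii). Together with Step 2 and
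Hooper's theorem, this proves the theorem.
\end{IEEEproof}

\smallskip

Even a stable kernel can have a very large stability constant.

\begin{corollary}\label{constant.cor}
Let $T,R,M$ be as in Theorem \ref{undecidable.tm}. There is no
computable integer-valued function $F$, defined on all rational step
kernels in ${\cal H}_M$, such that every stable one satisfies
(\ref{stable.def}) with $C=F(h)$ and some $\epsilon_0>0$.
\end{corollary}

\begin{IEEEproof}
By (\ref{pad.eq}) we may assume $M=2p+1$. Let $h$ be the kernel of a
machine that has a computation of $N\ge 2$ steps. Lemma
\ref{graph.lem}(i) gives a run indexed by $-N<j\le N$. Lift it and
form the intervals (\ref{intervals.eq}) as in Step 2, now with
$d_j=\eta2^{-|j|}$, where $0<\eta\le r$. After an integer shift,
their endpoints define $x,\tilde x\in{\cal B}_R$ with
$d(x,\tilde x)=\eta$.

By the calculation in Step 2, a nonzero sample of $x-\tilde x$ can
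see only the first two intervals or only the last two. Hence
$\epsilon(x,\tilde x)\le 6\|h\|_\infty\eta2^{-N}$. As $\eta$ is
arbitrarily small, any constant in (\ref{stable.def}) satisfies
$$C\ge\frac{2^N}{6\|h\|_\infty}.$$

Suppose that $F$ exists. Given a machine, compute its kernel $h$ and
an $N\ge 2$ with $2^N>6\|h\|_\infty F(h)$. If the machine is mortal,
then $h$ is stable, and so there is no computation of $N$ steps. If
it is immortal, there is one. This can be checked by a finite search,
since such a computation reads only letters within distance $N$ of
the initial head position. This contradicts Hooper's theorem.
\end{IEEEproof}

\section{Conclusion}

For kernels bounded above and below by positive constants on
$[0,MT)$, the uniqueness theorem of \cite{ras} extends to stability
for the whole class exactly in the range (\ref{threshold.eq}).
Outside that range, noise can be amplified exponentially in the
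number of transitions, and no recovery method avoids this. For each
$\sigma\ge 11$ and all but at most three values of $M$, either every
kernel in ${\cal H}_M$ is stable or stability of its rational step
kernels is undecidable. We have not settled decidability outside
(\ref{threshold.eq}) for
$2\lfloor\sigma\rfloor\le M\le 2\lfloor\sigma\rfloor+2$, or for
$1\le\sigma<11$. The constant $11$ comes from the spacing of the
profiles in (\ref{marks.eq}) and has not been optimized. The
construction uses the jumps of the kernel, and it does not address
decidability for continuous kernels.

\end{document}
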